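# AN $O(m^{k-1})$ ALGORITHM FOR SINGLE SOURCE UNCAPACITATED CONCAVE COST FLOWS WITH A FIXED NUMBER $k\ge3$ OF NONLINEAR ARCS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The single source uncapacitated minimum concave cost flow problem with $m$ sinks and a fixed number $k\ge3$ of nonlinear arc costs is solved, after $k+1$ shortest path computations, with $O(m^{k-1})$ operations and cost evaluations. This improves the bound $O(m^k)$ given by parametric enumeration, and is optimal when the costs are presented by a value oracle. For $k=2$ the bound is $O(m\log m)$, which is optimal in that model up to the logarithmic factor.

*Key words and phrases.* Concave cost flow, production-transportation problem, strongly polynomial algorithm, oracle complexity.

## 1. The Problem

Consider a directed graph with $N$ nodes and $n$ arcs of unlimited capacity. One node is the source. There are $m\ge2$ sinks, indexed by $J=\{1,\dots,m\}$, each reachable from the source and having a demand $d_j>0$. The arcs $a=1,\dots,k$ have concave costs $g_a:R_+\to R_+$, and every other arc has a unit cost $c_a\ge0$. We study the problem

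$$\mathrm{FP}(k)\qquad \min\Big\{\sum_{a\le k}g_a(x_a)+\sum_{a>k}c_ax_a\ \Big|\ x\ge0\text{ is a flow from the source meeting all demands}\Big\}.$$

The functions $g_a$ are accessible only through an oracle returning their values. We count both evaluations and elementary operations (arithmetic and comparisons). The number $k$ is fixed, and all implied constants may depend on it.

Strongly polynomial algorithms for FP(1) are due to Klinz and Tuy [6] and to Tuy, Dan and Ghannadan [10]. Tuy, Ghannadan, Migdalas and Värbrand [11], [12] treated every fixed $k$ by way of the concave production-transportation problem PTP($k+1$) with $k+1$ factories. Tuy [9] gave a simpler method, which divides a space of factory prices into at most $(m+1)^{k(k+1)/2}$ cells and evaluates one solution per cell.

Known geometry already improves that estimate. After one price is normalized, the cells are cut out by $O(m)$ hyperplanes in $R^k$, so there are $O(m^k)$ of them. Onn and Rothblum [7] develop this kind of enumeration in general. For generic transportation costs the cells give exactly $\binom{m+k}{k}$ distinct solutions, by the face counts for tropical hyperplane arrangements [3], [4]. Thus complete enumeration cannot go below order $m^k$, and we know of no smaller published bound for FP($k$).

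We show that most cells need never be generated. For $k\ge3$, problem FP($k$) is solved with $O(n+N\log N+m^{k-1})$ operations and $O(m^{k-1})$ evaluations (Theorem 1). For $k=2$ the same holds with $m\log m$ in place of $m^{k-1}$ (Theorem 2). For every $k\ge2$, even randomized algorithms need $\Omega(m^{k-1})$ evaluations (Theorem 3).

The passage to factories and prices follows [9], [11]. We also use Topkis's monotonicity argument [8], and a hierarchy of subdivisions in the spirit of Chazelle [2]. The new ingredients are the restriction of the search to a monotone hypersurface of prices, and a way of following this hypersurface by local computations without losing a constant factor at each level of the hierarchy.

## 2. Reduction to a Monotone Parametric Problem

From now on $k\ge2$. Put $d(S)=\sum_{j\in S}d_j$, $D=d(J)$ and $\delta=\min_jd_j$. An *assignment* is a map $\alpha$ from $J$ to the set of *factories* $\{0,\dots,k\}$. Its *loads* are $y_i=d(\alpha^{-1}(i))$, and we write $y'=(y_2,\dots,y_k)$. Consider

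$$\mathrm Q(k)\qquad \min_\alpha\ F(\alpha)=g(y_1)+H(y')+\sum_jd_jc_{\alpha(j)j},$$

where $g$ is concave on $R_+$ and $H$ is concave on $\{y'\ge0\mid y_2+\dots+y_k\le D\}$. The separation of $y_1$ from $y'$ distinguishes Q($k$) from a general PTP($k+1$).

**Proposition 1.** *With $O(n+N\log N)$ operations and $k$ evaluations, FP($k$) reduces to $(k+1)^{k-1}$ instances of Q($k$). In each of them, a value of $g$ or $H$ requires at most $k$ evaluations of arc costs.*

*Proof.* Let $U$ be the cost of any feasible flow, found by a graph search, and let $M=1+U/\delta$. Let $\mathrm{head}(0)$ denote the source. For $i=0,\dots,k$, let $\ell(i,w)$ be the distance from $\mathrm{head}(i)$ to the node $w$ along linear arcs, or $M$ if there is no such path. These numbers require $k+1$ runs of Dijkstra's algorithm, each of cost $O(n+N\log N)$ [5].

Take any of the $(k+1)^{k-1}$ trees $T$ on $\{0,\dots,k\}$, rooted at $0$. Let $\pi$ be its parent map. For $a\ge1$, let $T_a$ consist of $a$ and its descendants. Define

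$$c_{ij}=\ell(i,j)+\sum_{a\ge1:\ i\in T_a}\ell(\pi(a),\mathrm{tail}(a)),\qquad F_T(\alpha)=\sum_{a=1}^kg_a\Big(\sum_{i\in T_a}y_i\Big)+\sum_jd_jc_{\alpha(j)j}.$$

If $F_T(\alpha)\le U$, then $\alpha$ uses no missing path. Send each $d_j$ through the nonlinear arcs on the path of $T$ from $0$ to $\alpha(j)$, and then to $j$, making the connections by shortest linear paths. This gives a feasible flow of cost $F_T(\alpha)$.

Conversely, the $g_a$ are nondecreasing, being concave and nonnegative on $R_+$. Hence some extreme flow is optimal, and its support is a tree directed away from the source [13]. For a nonlinear arc $a$ of this tree, let $\pi(a)$ be the last nonlinear arc preceding it. For a sink $j$, let $\alpha(j)$ be the last nonlinear arc on the path to $j$. Use $0$ when there is no such arc, and put $\pi(a)=0$ for unused arcs. Then $F_T(\alpha)$ is at most the optimal cost. It therefore suffices to minimize every $F_T$.

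Choose a leaf $b\ne0$ of $T$. For $a\ne b$, the set $T_a$ contains both $b$ and $\pi(b)$, or neither. In the first case, replace $\sum_{i\in T_a}y_i$ by $D-\sum_{i\notin T_a}y_i$. The terms with $a\ne b$ now form a concave function $H$ of the loads other than $y_b$ and $y_{\pi(b)}$. Renumber the factories so that $\pi(b)$ becomes $0$ and $b$ becomes $1$, and take $g=g_b$. □

A *price vector* is $t=(t_1,t')\in R^k$, with the convention $t_0=0$. Vectors are compared componentwise. Put

$$\theta_j(t')=\min_{i\ne1}(t_i+c_{ij})-c_{1j},\qquad f_{t'}(S)=g(d(S))-\sum_{j\in S}d_j\theta_j(t').$$

In place of a derivative of $g$ we use the nonincreasing function
$$\sigma(y)=\frac{g(y+\delta)-g(y)}{\delta}.$$

**Lemma 1.** *Let $A\subseteq B\subseteq J$. Among the sets $S$ with $A\subseteq S\subseteq B$, the function $f_{t'}$ has a largest minimizer $S^{A,B}(t')$. Put $\tau^{A,B}(t')=\sigma(d(S^{A,B}(t')))$. Then:*

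(a) *$\tau^{A,B}$ is nonincreasing;*

(b) *a sink $j\in B\setminus A$ belongs to $S^{A,B}(t')$ if and only if $\theta_j(t')\ge\tau^{A,B}(t')$;*

(c) *given $d(A)$, the number $\tau^{A,B}(t')$ is found by sorting $B\setminus A$ and scanning it once, with $|B\setminus A|+2$ evaluations of $g$.*

*Proof.* By concavity, $S\mapsto g(d(S))$ is submodular. Each $\theta_j$ is nondecreasing, so for $p'\le q'$,
$$f_{p'}(S\cap\tilde S)+f_{q'}(S\cup\tilde S)\le f_{p'}(S)+f_{q'}(\tilde S).$$
If $S$ is a minimizer at $p'$ and $\tilde S$ is one at $q'$, it follows that $S\cup\tilde S$ is a minimizer at $q'$. Taking $p'=q'$ shows that a largest minimizer exists. The general case gives $S^{A,B}(p')\subseteq S^{A,B}(q')$, and hence (a).

Let $S=S^{A,B}(t')$ and $y=d(S)$. Removing an element of $S\setminus A$ does not decrease $f_{t'}$, while adding an element of $B\setminus S$ strictly increases it. By concavity and $d_j\ge\delta$,

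$$\theta_j(t')\ge\frac{g(y)-g(y-d_j)}{d_j}\ge\sigma(y)\qquad(j\in S\setminus A),\tag{1}$$

$$\theta_j(t')<\frac{g(y+d_j)-g(y)}{d_j}\le\sigma(y)\qquad(j\in B\setminus S).\tag{2}$$

This proves (b). If $B\setminus A$ is sorted by decreasing $\theta_j(t')$, then $S\setminus A$ is the longest of the best initial segments, which proves (c). □

The *critical hyperplanes* are

$$t_i-t_l=c_{lj}-c_{ij}\qquad(0\le i<l\le k,\ j\in J).\tag{3}$$

The components of the complement of their union are called *regions*. For $t$ in a region, let $\alpha_t(j)$ be the unique $i$ minimizing $t_i+c_{ij}$. The assignment $\alpha_t$ depends only on the region.

**Proposition 2.** *There are $t'\in R^{k-1}$ and a region $Z$ which contains $(\tau^{\emptyset,J}(t')-\varepsilon,\,t')$ for all small $\varepsilon>0$, and whose assignment $\alpha$ is optimal for Q($k$) and satisfies $\alpha^{-1}(1)=S^{\emptyset,J}(t')$.*

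*Proof.* Let $\alpha^\circ$ be optimal, and let $Y$ be the finite set of vectors $y'$ of all assignments. The least concave function on $\operatorname{conv}Y$ majorizing $H$ on $Y$ is polyhedral, and it equals $H$ on $Y$. Let $t'$ be a supergradient of this function at $y'(\alpha^\circ)$, and set
$$G_{t'}(\alpha)=g(y_1)+\langle t',y'\rangle+\sum_jd_jc_{\alpha(j)j}.$$
Then $F(\alpha)-F(\alpha^\circ)\le G_{t'}(\alpha)-G_{t'}(\alpha^\circ)$, so every minimizer of $G_{t'}$ is optimal. A sufficiently small change of $t'$ creates no new minimizer. We may therefore assume that $t'$ satisfies no equation (3) with $i,l\ne1$.

Among assignments with $\alpha^{-1}(1)=S$, the function $G_{t'}$ is minimized by sending each $j\notin S$ to the factory $i\ne1$ with least $t_i+c_{ij}$. The resulting value is $f_{t'}(S)$ plus a term independent of $S$.

For all small $\varepsilon>0$, the points $(\tau^{\emptyset,J}(t')-\varepsilon,t')$ lie in one region. Its assignment sends $j$ to factory $1$ exactly when $\theta_j(t')\ge\tau^{\emptyset,J}(t')$, and sends the remaining sinks to their cheapest other factories. By Lemma 1(b), it has $\alpha^{-1}(1)=S^{\emptyset,J}(t')$ and so minimizes $G_{t'}$. □

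Only regions along the graph of a nonincreasing function are therefore needed. The next section provides the means of counting them.

## 3. Cells Split by a Monotone Labelling

Choose $R_0>k\max|c_{lj}-c_{ij}|$ and put $K=[-R_0,R_0]^k$. A vertex of the arrangement (3) is determined by equations forming a spanning tree on $\{0,\dots,k\}$, so it lies in the interior of $K$. The closure of every region has a vertex. Hence every region meets the interior of $K$.

For each pair $i<l$, sort the $m$ right-hand sides in (3), keeping repetitions, and give them the ranks $1,\dots,m$. Let $\mu=2^L$ satisfy $m<\mu\le2m$. The letters $s,u$ will denote powers of two in $[1,\mu]$.

Let $\mathcal A_s$ consist of the facet hyperplanes of $K$ and the critical hyperplanes with rank divisible by $s$. It divides $K$ into closed $k$-dimensional polytopes, the *$s$-cells*. Their faces, including the cells themselves, are *$s$-faces*, and their vertices are *$s$-vertices*. The only $\mu$-cell is $K$, and the $1$-cells are the intersections of $K$ with the closures of the regions.

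No general position is assumed. There are only $\binom{k+1}2$ directions of hyperplanes, so each cell has $O(1)$ faces and each point belongs to $O(1)$ $s$-faces. For $s\le u$, only $O(u/s)$ hyperplanes of $\mathcal A_s$ meet a given $u$-cell. An $s$-vertex in an $e$-dimensional face of this cell is determined by the face and $e$ of these hyperplanes. Thus

$$\text{an $e$-dimensional $u$-face contains }O((u/s)^e)\text{ $s$-vertices.}\tag{4}$$

Every face $P$ is defined by inequalities $t_i-t_l\le\text{const}$, so it is closed under componentwise minimum and maximum. Being compact, it has a least point $P^-$ and a greatest point $P^+$. Both are vertices, since they are the unique minimizer and maximizer of $t_1+\dots+t_k$ on $P$.

A *labelling* is a nondecreasing function $\lambda$ with values in $\{0,1\}$. It *splits* a face $P$ in its domain if $\lambda(P^-)=0$ and $\lambda(P^+)=1$. Otherwise it is constant on $P$. For an $e$-dimensional $u$-face $P$ and $s\le u$, let $\nu_s(P,\lambda)$ be the number of $e$-dimensional $s$-faces in $P$ split by $\lambda$.

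**Lemma 2.** *Let $e\ge1$. There are integers $\gamma(x)=O(1)$, indexed by the $s$-vertices on the relative boundary of $P$, such that for every labelling $\lambda$ of $P$,*
$$\nu_s(P,\lambda)=\sum_x\gamma(x)\lambda(x).$$
*In particular, $\nu_s(P,\lambda)=O((u/s)^{e-1})$.*

*Proof.* Summing over the $e$-dimensional $s$-faces $Q\subseteq P$, we have
$$\nu_s(P,\lambda)=\sum_Q\big(\lambda(Q^+)-\lambda(Q^-)\big).$$
The coefficient of $\lambda(x)$ is $\gamma(x)=|\{Q\mid Q^+=x\}|-|\{Q\mid Q^-=x\}|=O(1)$.

Suppose $x$ is in the relative interior of $P$. The tangent cones at $x$ of the faces $Q$ containing $x$ are the chambers of a central hyperplane arrangement in the linear space parallel to $P$. Multiplication by $-1$ permutes these chambers. Now $Q^-=x$ exactly when the cone of $Q$ lies in $R^k_+$, and $Q^+=x$ exactly when it lies in $-R^k_+$. Hence $\gamma(x)=0$.

The last assertion follows from (4), applied to the facets of $P$. □

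## 4. Construction of the Candidate Cells

By Lemma 2, the labelling which equals $1$ when $t_1\ge\tau^{\emptyset,J}(t')$ splits only $O(m^{k-1})$ of the $1$-cells. However, computing one of its values by Lemma 1 takes about $m$ evaluations. We therefore give each cell its own labelling, computed from the sinks still undecided in that cell, and force it to agree with its parent's labelling on a small set of points.

For each pair $i<l$, the interior of a $u$-cell $\Delta$ lies in an open slab between consecutive hyperplanes of $\mathcal A_u$ of that direction. Either bounding hyperplane may be absent. Call a sink *free* in $\Delta$ if one of its critical hyperplanes lies in the corresponding open slab, and *fixed* otherwise.

At most $\binom{k+1}2(u-1)$ sinks are free. A fixed sink has the same unique cheapest factory throughout the interior of $\Delta$, and we assign it there. Let $A$ be the set of fixed sinks assigned to factory $1$, let $B$ be $A$ together with the free sinks, and put $\tau_\Delta=\tau^{A,B}$.

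For $r=0,\dots,L$, set
$$u_r=2^r,\qquad b_r=2^{\lfloor r/(4k)\rfloor},\qquad v_r=u_r/b_r.$$
Then

$$b_r^k\le u_r^{1/4},\qquad \sum_r1/b_r\le8k.\tag{5}$$

We construct collections $\mathcal P_r$ of $u_r$-cells, for $r=L,\dots,0$. Each cell $\Delta\in\mathcal P_r$ carries a set of *marks*, which are points of $\Delta$ labelled $0$ or $1$. For $t\in\Delta$, define $\lambda_\Delta(t)$ by three rules:

(i) if $t\ge x$ for a mark $x$ labelled $1$, then $\lambda_\Delta(t)=1$;

(ii) if $t\le x$ for a mark $x$ labelled $0$, then $\lambda_\Delta(t)=0$;

(iii) otherwise, $\lambda_\Delta(t)=1$ if $t_1\ge\tau_\Delta(t')$, and $\lambda_\Delta(t)=0$ if not.

The algorithm is as follows.

1) Sort the numbers in (3). Put $\mathcal P_L=\{K\}$, with no marks.

2) For $r=L,\dots,1$ and each $\Delta\in\mathcal P_r$, examine the *children* of $\Delta$, that is, the $u_{r-1}$-cells it contains. Put a child in $\mathcal P_{r-1}$ if it meets $\partial K$ or is split by $\lambda_\Delta$. Its marks are all the $v_{r-1}$-vertices it contains, labelled by $\lambda_\Delta$.

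3) Each cell of $\mathcal P_0$ has no free sinks and so determines an assignment. Return one with the least value of $F$.

By induction, every $\lambda_\Delta$ is a well-defined labelling. Indeed, the parent's labelling is nondecreasing, so rules (i) and (ii) reproduce it wherever they apply. In particular they do not conflict. The set where (i) applies is closed upwards, the set where (ii) applies is closed downwards, and the test in (iii) is nondecreasing by Lemma 1(a). Hence $\lambda_\Delta$ is nondecreasing.

**Proposition 3.** *The algorithm returns an optimal solution of Q($k$).*

*Proof.* Take $t'$ and $Z$ from Proposition 2, and write $\tau=\tau^{\emptyset,J}(t')$. Let $\Delta_0=\overline Z\cap K$, and let $\Delta_r$ be the $u_r$-cell containing it. We must show that $\Delta_0\in\mathcal P_0$. If $\Delta_0$ meets $\partial K$, then so does every $\Delta_r$, and all are retained.

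Otherwise $\overline Z\subseteq K$ by convexity. Fix a point $p=(\tau-\varepsilon,t')\in Z$ with $\varepsilon>0$, and put $q=(\tau,t')$. Both points belong to every $\Delta_r$. The sinks fixed in $\Delta_r$ are assigned as in $\alpha_p$, so the sets $A,B$ of this cell satisfy $A\subseteq S^{\emptyset,J}(t')\subseteq B$. Consequently $S^{A,B}(t')=S^{\emptyset,J}(t')$ and $\tau_{\Delta_r}(t')=\tau$.

We prove by downward induction that $\Delta_r\in\mathcal P_r$, $\lambda_{\Delta_r}(p)=0$ and $\lambda_{\Delta_r}(q)=1$. For $r=L$ this follows from (iii). If it holds for $r$, then $\lambda_{\Delta_r}$ is not constant on $\Delta_{r-1}$, so this child is split and retained. In the child, rule (iii) again gives $0$ at $p$ and $1$ at $q$, while rules (i) and (ii) can only repeat the parent's values. □

**Proposition 4.** *$|\mathcal P_r|=O((\mu/u_r)^{k-1})$, uniformly in $r$.*

*Proof.* Below, $C_1,C_2,C$ are constants depending only on $k$. For $s\le u_r$ put
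$$\Phi_r(s)=\sum_{\Delta\in\mathcal P_r}\nu_s(\Delta,\lambda_\Delta),\qquad \rho_r=|\mathcal P_r|\,(u_r/\mu)^{k-1}.$$
Lemma 2 gives $\Phi_L(s)\le C_1(\mu/s)^{k-1}$.

Let $r<L$ and $\Delta\in\mathcal P_r$, and let $\lambda$ be the labelling of the parent of $\Delta$. We count the $s$-vertices on $\partial\Delta$ at which $\lambda_\Delta\ne\lambda$. If $s\ge v_r$, they are all marks, so there is no disagreement.

Suppose $s<v_r$. The facets of $\Delta$ are covered by the $(k-1)$-dimensional $v_r$-faces they contain. If such a face $Q$ is not split by $\lambda$, then $Q^-$ and $Q^+$ are marks with the same label, so $\lambda_\Delta=\lambda$ on $Q$. By Lemma 2 with $e=k-1$, only $O((u_r/v_r)^{k-2})$ of these faces are split. By (4), each contains $O((v_r/s)^{k-1})$ $s$-vertices. Thus there are $O((u_r/s)^{k-1}/b_r)$ disagreements.

Lemma 2 with $e=k$ now gives, in both cases,
$$\nu_s(\Delta,\lambda_\Delta)\le\nu_s(\Delta,\lambda)+C_2\,(u_r/s)^{k-1}/b_r.$$
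Different children of a cell contain different $s$-cells. Summing over $\Delta\in\mathcal P_r$, we obtain

$$\Phi_r(s)\le\Phi_{r+1}(s)+C_2\,(\mu/s)^{k-1}\rho_r/b_r.\tag{6}$$

A $u_r$-cell meeting $\partial K$ has a vertex there, so by (4) there are $O((\mu/u_r)^{k-1})$ such cells. All other members of $\mathcal P_r$ are counted by $\Phi_{r+1}(u_r)$. Apply (6) with $s=u_r$ at the levels $r+1,\dots,L-1$. For a suitable $C\ge1$ this yields
$$\rho_r\le CX_r,\qquad\text{where } X_r=1+\sum_{h=r+1}^{L}\rho_h/b_h.$$
The inequality also holds for $r=L$. Hence $X_{r-1}\le(1+C/b_r)X_r$. Since $X_L=1$, (5) gives $X_r\le\exp(8kC)$ for all $r$, and so the $\rho_r$ are bounded. □

**Theorem 1.** *For fixed $k\ge3$, problem Q($k$) can be solved deterministically with $O(m^{k-1})$ operations and evaluations. Consequently FP($k$) can be solved with $O(n+N\log N+m^{k-1})$ operations and $O(m^{k-1})$ evaluations.*

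*Proof.* With each retained cell we store its slabs, the interval of ranks inside each slab, its free sinks and its marks. We also store the loads and the total linear cost of its fixed sinks.

Consider $\Delta\in\mathcal P_r$ with $r\ge1$. It has $O(1)$ children. Their data, apart from the marks, are obtained in $O(u_r)$ operations by scanning the rank intervals and the free sinks of $\Delta$. The marks of a child are found by intersecting $k$-tuples of $O(b_r)$ hyperplanes. By (5), there are $O(u_r^{1/4})$ such tuples.

Thus $O(u_r^{1/4})$ values of $\lambda_\Delta$ are needed, including those used to test for splitting. Each takes $O(u_r^{1/4})$ comparisons with marks and, by Lemma 1(c), $O(u_r\log u_r)$ further operations and evaluations. Processing $\Delta$ therefore costs $O(u_r^{3/2})$. By Proposition 4, step 2 costs
$$O\Big(\mu^{k-1}\sum_{r=1}^Lu_r^{\,5/2-k}\Big)=O(m^{k-1}),$$
because $k\ge3$.

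Step 1 costs $O(m\log m)$. Step 3 costs $O(1)$ per cell of $\mathcal P_0$, plus $O(m)$ to write out the best assignment from an interior point of its cell. Propositions 3 and 1 complete the proof. □

For rational data, all numbers produced have length polynomial in that of the data and the oracle's answers. The algorithm is thus strongly polynomial.

## 5. Two Nonlinear Arcs

For $k=2$, the function $H$ also has a single variable. This permits a direct use of the halving scheme for monotone row minima (see [1]).

**Theorem 2.** *FP(2) can be solved deterministically with $O(n+N\log N+m\log m)$ operations and $O(m\log m)$ evaluations.*

*Proof.* By Proposition 1 it suffices to treat Q(2). With $S_i=\alpha^{-1}(i)$, its objective is $\sum_jd_jc_{0j}+\varphi_1(S_1)+\varphi_2(S_2)$, where
$$\varphi_1(S)=g(d(S))+\sum_{j\in S}d_j(c_{1j}-c_{0j}),\qquad \varphi_2(S)=H(d(S))+\sum_{j\in S}d_j(c_{2j}-c_{0j}).$$
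Sort the sinks by increasing $c_{1j}-c_{2j}$, and let $J_q$ consist of the first $q$. By Proposition 2, some $\alpha_t$ is optimal. It satisfies $S_1\subseteq J_q$ and $S_2\subseteq J\setminus J_q$ for some $q$. Conversely, any two such sets define an assignment. It is therefore enough to compute
$$\min_{S\subseteq J_q}\varphi_1(S)\quad\text{and}\quad\min_{S\subseteq J\setminus J_q}\varphi_2(S)\qquad(q=0,\dots,m).$$
We treat the first family using concavity on $[0,D]$ only, so that the second is symmetric.

Let $S(q)$ be the largest minimizer of $\varphi_1$ among subsets of $J_q$. For $q<\tilde q$ we have $\varphi_1(S(q)\cap S(\tilde q))\ge\varphi_1(S(q))$. Submodularity then gives $\varphi_1(S(q)\cup S(\tilde q))\le\varphi_1(S(\tilde q))$, whence $S(q)\subseteq S(\tilde q)$. Moreover, comparing the two secant slopes as in (1) and (2) shows that $S(q)$ is an initial segment of $J_q$ in the order of increasing $c_{1j}-c_{0j}$.

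Start with $S(0)=\emptyset$ and $S(m)$, found by one sort and one scan. A recursive call receives indices $q_1<q_2$, the demand and linear cost of $S(q_1)$, and the list $S(q_2)\setminus S(q_1)$ sorted by $c_{1j}-c_{0j}$. If $q_2-q_1\ge2$, put $q=\lfloor(q_1+q_2)/2\rfloor$. One scan of the list members belonging to $J_q$ finds $S(q)\setminus S(q_1)$ and $\varphi_1(S(q))$. Divide the list into $S(q)\setminus S(q_1)$ and $S(q_2)\setminus S(q)$, preserving its order, and recurse on both halves.

The lists at any one depth are disjoint, and there are $O(\log m)$ depths. The total cost is $O(m\log m)$. Once the best $q$ is known, two more scans recover the assignment. □

## 6. A Lower Bound

**Theorem 3.** *Let $k\ge2$, let $p$ be a positive integer, and let $m=k(k-1)p$. Suppose an algorithm makes at most $E$ evaluations on every instance of FP($k$) with $m$ sinks, and returns an optimal flow with probability at least $2/3$. Then*
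$$E\ge\tfrac23\big((p+1)^{k-1}-1\big)-1=\Omega(m^{k-1}).$$

*Proof.* Put $w_1=1$, $w_i=(p+1)^{i-2}$ for $2\le i\le k$, and $W=\sum_iw_i$. Join the source to nodes $1,\dots,k$ by the nonlinear arcs. With $\bar y_i=pw_i(W-w_i)$, let
$$g_i(y)=2py+\frac{y(2\bar y_i-y)}{w_iW}\qquad(0\le y\le2\bar y_i).$$
This function is increasing and strictly concave. Extend it as a constant beyond $2\bar y_i$.

For each pair $1\le i<l\le k$ and each $q=-p+1,\dots,p$, create a sink of demand $w_iw_l$. Join $i$ to it at unit cost $2p+2q-1$, and join $l$ to it at unit cost $2p$.

Write $w_iw_l(p+z_{il})$ for the amount sent from $i$ to the sinks of the pair $\{i,l\}$. Then $z_{li}=-z_{il}\in[-p,p]$. For $i<l$ and given $z_{il}$, the least linear cost of serving these sinks is $w_iw_l(3p^2+\psi(z_{il}))$, where $\psi$ interpolates $z^2$ linearly between consecutive integers. The flow on nonlinear arc $i$ is
$$y_i=\bar y_i+w_i\zeta_i,\qquad \zeta_i=\sum_{l\ne i}w_lz_{il}.$$
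Since $\sum_iy_i$ is constant, the least total cost for given $z$ is, for a constant $V$,

$$\begin{aligned}&V+\sum_{i<l}w_iw_l\,\psi(z_{il})-\frac1W\sum_iw_i\zeta_i^2\\ &\qquad=V+\sum_{i<l}w_iw_l\Big[\psi(z_{il})-z_{il}^2+\Big(z_{il}-\frac{\zeta_i-\zeta_l}{W}\Big)^2\Big].\end{aligned}\tag{7}$$

To verify the equality, expand the square and use
$$\sum_{i<l}w_iw_lz_{il}(\zeta_i-\zeta_l)=\sum_iw_i\zeta_i^2,\qquad \sum_{i<l}w_iw_l(\zeta_i-\zeta_l)^2=W\sum_iw_i\zeta_i^2.$$
The second identity holds because $\sum_iw_i\zeta_i=0$.

As $\psi(z)\ge z^2$, every feasible flow costs at least $V$. Choose $\eta_1=0$ and $\eta_2,\dots,\eta_k\in\{0,\dots,p\}$, and put $z_{il}=\eta_i-\eta_l$. Then $\zeta_i-\zeta_l=Wz_{il}$, so (7) equals $V$. For these flows,
$$y_1=\sum_{l\ge2}w_l(p-\eta_l)$$
takes every integer value from $0$ to $\Lambda=(p+1)^{k-1}-1=\bar y_1$.

For $b=1,\dots,\Lambda$, form an instance by replacing $g_1$ on $I_b=(b-\frac12,b+\frac12)$ with its chord. The new function is concave and nonnegative, and is strictly smaller at $b$. The optimal cost is now below $V$, so every optimal flow has $y_1\in I_b$.

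Fix the random choices of the algorithm and run it on the unmodified instance. Its queries to $g_1$ and the value $y_1$ of its output meet at most $E+1$ of the disjoint intervals $I_b$. For every other $b$, its run on the modified instance is identical and its output is not optimal. Averaging over $b$ and the random choices gives $(E+1)/\Lambda\ge2/3$. □

*Remark.* Other values of $m$ are covered by adding sinks joined directly to the source. Hence the worst-case number of evaluations required for FP($k$) is $\Theta(m^{k-1})$ for each fixed $k\ge3$. For $k=2$, a factor $\log m$ remains between our bounds.

With $k+1$ in place of $k$, and a large cost on the missing routes, the networks above are instances of PTP($k+1$) requiring $\Omega(m^k)$ evaluations. Theorems 1 and 2 therefore cannot be obtained from a faster oracle algorithm for the general PTP($k+1$). They depend on the separated variable retained in Proposition 1.
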